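\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\poly}{poly}

\title{Mixture Models, Robustness, and Weights on Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Hopkins and Li on estimating means of
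distributions whose $t$-th moment bounds have a Sum of Squares certificate.
\begin{itemize}
\item \textbf{Mixture models:} If the means are $\Delta$-separated and all
mixing weights are at least $1/m$, the means can be learned to error
$2^{O(t)}m^{5}t^{t/2}/\Delta^{t-1}$, plus sampling error, with $\poly(d^t,m)$
samples and time. In particular, $k$ spherical Gaussians at separation
$k^\gamma$ can be learned in polynomial time for every $\gamma>0$.
\item \textbf{Robust estimation:} The mean of one such distribution can be
learned to error $O(\sqrt t\,\e^{1-1/t})$ when an $\e$-fraction of the samples
is corrupted.
\end{itemize}
Both algorithms solve the same semidefinite program, once. It puts as much
weight as possible on pairs of samples, subject to a moment bound on their
differences. We analyze its solution with the ordinary inequalities of
H\"older, Minkowski and Markov. There are no pseudodistributions and no
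filtering, and the mixture algorithm does not call a robust estimator.
\end{abstract}

\section{Introduction}

We revisit two problems of high-dimensional estimation.
\begin{enumerate}
\item \textbf{Learning separated mixtures:} The input is drawn from a mixture
of $k$ distributions on $\R^d$ whose means are at pairwise distance at least
$\Delta$. The task is to estimate these means.
\item \textbf{Robust mean estimation:} The input is drawn from a single
distribution, and then an adversary replaces an $\e$-fraction of it. The task
is to estimate the original mean.
\end{enumerate}
Hopkins and Li \cite{HL18} showed how to exploit bounded higher moments in both
problems. They describe a single cluster by a nonconvex polynomial system and
prove, inside the Sum of Squares (SoS) proof system, that its solutions are
close to true clusters. For mixtures they then compute a pseudodistribution of
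minimum norm, round it to a partition, and run their robust estimator on each
part. Unequal mixing weights require a further algorithm.

We replace all of this by one convex program whose variables are weights
$W_{ab}\in[0,1]$ on pairs of samples. Its optimum is close to the matrix that
records which pairs come from the same component. Averaging the samples with
the weights in a typical row of $W$ then gives a mean to the full accuracy
claimed in \cite{HL18}.

\subsection{Results}

\paragraph{Mixture models}
Theorem~\ref{thm:mixture} below is the main theorem of Hopkins and Li
\cite[Theorem 5.1]{HL18}, for all separations and all mixing weights. Its
best-known consequence is the following.

\begin{theorem}[Special case of Theorem~\ref{thm:mixture}]\label{thm:gauss}
Fix $\gamma\in(0,1]$ and $c\ge1$. Given $k^{O(c)}d^{O(c/\gamma)}$ samples from
a uniform mixture of $k$ Gaussians $\mathcal N(\mu_i,\Id)$ with separation
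$k^\gamma$, one can with high probability estimate every $\mu_i$ to error
$O(k^{-c})$, in time polynomial in the number of samples.
\end{theorem}

We assume $2t$ bounded moments where \cite{HL18} assume $10t$, and on $n$
samples we take time polynomial in $n$ rather than $n^{O(t)}$. We also make two
corrections, without which the printed statement is false. We include the
sampling error, and we take the parameter $m$ in the error bound to be the
reciprocal of the smallest mixing weight. (For equal weights this is $k$, as in
\cite{HL18}.) Appendix~\ref{sec:statement} gives the counterexamples.

\paragraph{Robust mean estimation}
The same program proves their second theorem \cite[Theorem 6.1]{HL18}.

\begin{theorem}[Informal version of Theorem~\ref{thm:robust}]
From $O(d^t+d/\e^2)$ samples of a $2t$-explicitly bounded distribution, an
$\e$-fraction of them corrupted, one can estimate the mean to error
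$O(\sqrt t\,\e^{1-1/t})$ in time polynomial in the number of samples.
\end{theorem}

Apart from textbook probability, the only result we use without proof is that
the ellipsoid method solves bounded semidefinite programs approximately.

\subsection{Related work}

\paragraph{Other proofs}
Concurrently with \cite{HL18}, Kothari and Steinhardt \cite{KS17} obtained
similar theorems by repeated outlier removal and reclustering. Their bounds
depend more mildly on the weights than ours, and allow outliers in the mixture.
Diakonikolas, Kane and Stewart \cite{DKS18} treated spherical Gaussians with a
multifilter. Steurer and Tiegel \cite{ST21} found a simpler SoS identifiability
proof, which produces one mean estimate per sample, and brought the running
time down to $n^{O(1)}$ by reducing its degree. Chen, Sridharan and Steurer
\cite[Section 11.4]{CSS26} give a simple algorithm for the related problem of
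list-decodable mean estimation, based on conditional means. These last two
arguments still pass through a polynomial system and its pseudodistributions.

\paragraph{Differences of pairs}
The closest earlier work is the difference-of-pairs filter of Diakonikolas,
Kane, Karmalkar, Pensia and Pittas \cite{DKKPP22}. The idea of searching for
many pairs whose differences have certifiably bounded moments is theirs, and
our moment constraint is its fractional form. They find the pairs by a
randomized filter driven by pseudoexpectations, and extract a cluster by
densifying a common-neighbor graph. The result is a list of candidate means
with error $m^{O(1/t)}$, which does not decrease with $\Delta$. To get from
such a list to the theorem of \cite{HL18}, one would still prune it, cluster
the samples, and estimate each mean robustly. Our contribution is to show that
maximizing the total weight and averaging along rows replaces the filter, the
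densification and the robust estimation.

\paragraph{Other ingredients}
Mixon, Villar and Ward \cite{MVW17} denoise samples by multiplying them by the
solution of the $k$-means relaxation, and then select popular points. We borrow
this scheme, with a selection rule in the style of DBSCAN \cite{EKSX96}.
Comparing an optimizer with the true cluster matrix in $\ell_1$ is also
familiar from second-moment relaxations; see \cite{FC18}.
Fact~\ref{fact:holder} is the standard observation that bounded moments imply
resilience \cite{SCV18}.

\paragraph{Particular distributions}
For spherical Gaussians, Liu and Li \cite{LL22} and Diakonikolas and Kane
\cite{DK24} reach polynomial time at polylogarithmic separation. They too work
with differences of pairs, and \cite{DK24} sums over the directions between
means as we do in Lemma~\ref{lem:cross}. These algorithms need more than upper
bounds on the moments. By \cite{DHPT24}, every sub-Gaussian distribution
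satisfies our hypothesis after rescaling.

\subsection{Organization}
Section~\ref{sec:techniques} outlines the argument and
Section~\ref{sec:prelims} collects three elementary tools.
Section~\ref{sec:program} defines the program. Sections~\ref{sec:mixture}
and~\ref{sec:robust}, which are independent of each other, prove the two
theorems. Section~\ref{sec:sdp} deals with numerical accuracy.

\section{Techniques}\label{sec:techniques}

\subsection{A convex moment constraint}
A weighted set of samples with mean $\mu$ looks like a cluster if
$\sum_a w_a\iprod{X_a-\mu,u}^t$ is small for every unit vector $u$. This
condition is not convex in $(w,\mu)$, which is why \cite{HL18} relax it. In
contrast, $\sum_{a,b}W_{ab}\iprod{X_a-X_b,u}^t$ is linear in $W$, and one
matrix $W$ can describe all the clusters at once. Asking for an SoS certificate
that this polynomial is small is already a semidefinite constraint on $W$. Once
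$W$ has been computed we discard the certificate, and use only that the
inequality is true.

\subsection{From weights to means}
Let $A$ be the $0/1$ matrix of pairs from a common component; it is feasible.
Testing the moment bound in the $k^2$ directions $\mu_i-\mu_j$ shows that a
feasible $W$ puts weight at most $\rho n^2$ outside the support of $A$, where
$\rho$ is roughly $k^2(\sqrt t/\Delta)^t$. An optimal $W$ weighs at least as
much as $A$, so it also misses at most $\rho n^2$ inside the support.

Now average the samples with the weights in one row of $W$. There are two
errors. The means of wrong components contribute about $\rho\Delta$. The noise
of the wrongly weighted samples contributes about $\sqrt t\,\rho^{1-1/t}$, by
H\"older's inequality. Both are of order $t^{t/2}/\Delta^{t-1}$, up to factors
$2^{O(t)}\poly(m)$, and this is the theorem.

\section{Preliminaries}\label{sec:prelims}

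Throughout, $t\ge2$ is even (see Remark~\ref{rem:odd} for odd $t$) and
\[
  \sigma=2\sqrt t .
\]
The letters $a,b$ range over $[n]$, and $\avg_a$ and $\avg_{a,b}$ stand for
$\frac1n\sum_a$ and $\frac1{n^2}\sum_{a,b}$. For polynomials $p,q$ in
$u=(u_1,\dots,u_d)$ we write $p\preceq q$ if $q-p$ is a sum of squares. This
relation is transitive, is preserved by nonnegative combinations, and implies
$p\le q$ pointwise. Running times are also polynomial in the bit length of the
input.

\begin{definition}[\cite{HL18}]
A distribution $\cD$ on $\R^d$ with mean $\mu$ is \emph{$\ell$-explicitly
bounded} if $\E_{X\sim\cD}\iprod{X-\mu,u}^s\preceq s^{s/2}\|u\|^s$ for every
even $s\le\ell$.
\end{definition}

For $\mathcal N(\mu,\Id)$ the left side equals $(s-1)!!\,\|u\|^s$, so spherical
Gaussians qualify for every $\ell$.

\begin{fact}\label{fact:triangle}
For all polynomials $p,q$ we have $(p-q)^t\preceq2^{t-1}(p^t+q^t)$.
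\end{fact}
\begin{proof}
The right side equals $\sum_{j\text{ even}}\binom tj(p+q)^{t-j}(p-q)^j$. Every
term is a square, and the last is $(p-q)^t$.
\end{proof}

\begin{fact}\label{fact:holder}
Suppose $V_1,\dots,V_n\in\R^d$ satisfy $\avg_a\iprod{V_a,u}^t\le B^t$ for all
unit vectors $u$. Then for every $w\in[-1,1]^n$,
\[
  \|\avg_a w_aV_a\|\le B\,(\avg_a|w_a|)^{1-1/t}.
\]
\end{fact}
\begin{proof}
Apply H\"older's inequality to $\avg_a w_a\iprod{V_a,u}$, use
$|w_a|^{t/(t-1)}\le|w_a|$, and maximize over unit $u$.
\end{proof}

\begin{lemma}[Empirical moments]\label{lem:conc}
Let $Z_1,\dots,Z_n$ be independent copies of a mean-zero, $2t$-explicitly
bounded vector $Z$. With probability at least $1-d^t/n$,
\begin{equation}\label{eq:M}
  \avg_a\iprod{Z_a,u}^t\preceq\sigma^t\|u\|^t. \tag{M}
\end{equation}
\end{lemma}
\begin{proof}
Let $F(z)=z^{\otimes t/2}(z^{\otimes t/2})^\top$ and $H=\avg_aF(Z_a)-\E F(Z)$.
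By independence and convexity,
\[
  \E\|H\|_F^2\le\frac{\E\|Z\|^{2t}}n
  \le\frac{d^{t-1}}n\sum_{j=1}^d\E\iprod{Z,e_j}^{2t}\le\frac{d^t(2t)^t}n .
\]
So $\|H\|_F\le(2t)^{t/2}$ with probability at least $1-d^t/n$. In that case
$(2t)^{t/2}\Id-H$ is positive semidefinite, and its quadratic form at
$u^{\otimes t/2}$ is a sum of squares. Hence
\[
  \avg_a\iprod{Z_a,u}^t\preceq\E\iprod{Z,u}^t+(2t)^{t/2}\|u\|^t
  \preceq\bigl(t^{t/2}+(2t)^{t/2}\bigr)\|u\|^t\preceq\sigma^t\|u\|^t.\qedhere
\]
\end{proof}

\section{Capturing clusters with weights on pairs}\label{sec:program}

\begin{definition}
For $X_1,\dots,X_n\in\R^d$ and $\alpha\in[0,1]$, the program $\cP(\alpha)$
maximizes $\avg_{a,b}W_{ab}$ over $W\in[0,1]^{n\times n}$, subject to
\[
  \avg_bW_{ab}\ge\alpha\ \text{ for all }a,
  \qquad
  \avg_{a,b}W_{ab}\iprod{X_a-X_b,u}^t\preceq(2\sigma)^t\|u\|^t .
\]
\end{definition}

\begin{lemma}[Feasibility]\label{lem:feasible}
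Suppose $Z_1,\dots,Z_n$ satisfy \eqref{eq:M}. Let $A\in\{0,1\}^{n\times n}$
have all row averages at least $\alpha$, and suppose $X_a-X_b=Z_a-Z_b$ whenever
$A_{ab}=1$. Then $A$ is feasible for $\cP(\alpha)$.
\end{lemma}
\begin{proof}
Adding the missing squares and applying Fact~\ref{fact:triangle} gives
\[
  \avg_{a,b}A_{ab}\iprod{X_a-X_b,u}^t\preceq\avg_{a,b}\iprod{Z_a-Z_b,u}^t
  \preceq2^t\avg_a\iprod{Z_a,u}^t\preceq(2\sigma)^t\|u\|^t.\qedhere
\]
\end{proof}

\begin{lemma}[Solvability]\label{lem:solve}
If $\cP(\alpha)$ is feasible, then in time $\poly(n,d^t,t)$ one can compute
$W\in[0,1]^{n\times n}$ such that
\begin{enumerate}
\item[\textup{(W1)}] $\avg_bW_{ab}\ge\alpha$ for all $a$;
\item[\textup{(W2)}] $\avg_{a,b}W_{ab}\iprod{X_a-X_b,u}^t\le(3\sigma)^t$ for
all unit vectors $u$;
\item[\textup{(W3)}] $\avg_{a,b}W_{ab}\ge\avg_{a,b}A_{ab}$ for every feasible
$A$.
\end{enumerate}
\end{lemma}

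An exact optimum has these properties, and $\cP(\alpha)$ is a semidefinite
program. The slack between $2\sigma$ and $3\sigma$ absorbs numerical error;
the details are in Section~\ref{sec:sdp}.

\section{Mixture models: algorithm and analysis}\label{sec:mixture}

\begin{theorem}[Main theorem]\label{thm:mixture}
Let $\cD_1,\dots,\cD_k$ be $2t$-explicitly bounded distributions on $\R^d$
whose means satisfy $\|\mu_i-\mu_j\|\ge\Delta>0$ for $i\ne j$. Let
$\lambda_1,\dots,\lambda_k\ge1/m$ sum to $1$, and let $\beta\in(0,1)$. Given
$t,m,\Delta,\beta$ and $n\ge200(d^t+m^3)/\beta$ samples from
$\sum_i\lambda_i\cD_i$, Algorithm~\ref{alg:mixture} runs in time $\poly(n,t)$.
With probability at least $1-\beta$ it returns a set
$\{\hat\mu_1,\dots,\hat\mu_k\}$ such that for every $i$,
\[
  \|\hat\mu_i-\mu_i\|\le
  \frac{300\,m^5\,10^t\,t^{t/2}}{\Delta^{t-1}}
  +750\,m^3\sqrt{\frac d{\beta n}} .
\]
If this bound is below $\Delta/2$, the $\hat\mu_i$ are distinct. Otherwise some
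may coincide; for uniform mixtures ($m=k$) the algorithm also returns their
multiplicities.
\end{theorem}

The second term is sampling error, and $\poly(d,m,1/\beta,1/\delta)$ samples
make it smaller than any given $\delta$. To obtain Theorem~\ref{thm:gauss},
take $m=k$, $\beta=1/(dk)$, and the least even $t\ge1+(c+5)/\gamma$. At the
other extreme, if $m=k$ and $\Delta\ge20\sqrt t$, the first term is
$O(k^5\sqrt t\,2^{-t})$. Taking $t=\Theta(\log k)$ thus gives error
$1/\poly(k)$ at separation $O(\sqrt{\log k})$, in quasipolynomial time.

\begin{remark}[Odd $t$]\label{rem:odd}
The function $f(s)=10^ss^{s/2}/\Delta^{s-1}$ satisfies
$f(t-1)f(t+1)\le2f(t)^2$. So for odd $t\ge3$ and $(2t+2)$-explicitly bounded
components, running the algorithm with the better of $t-1$ and $t+1$ loses a
factor of at most $\sqrt2$. In Theorem~\ref{thm:robust} one simply uses $t+1$.
\end{remark}

\subsection{Algorithm}

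Note that $k\le m$. Set
\[
  \rho=m^2\Bigl(\frac{5\sigma}\Delta\Bigr)^t,\qquad
  \tau=\sqrt{\frac{6d}{\beta n}},\qquad
  r=24m^2(\rho\Delta+\tau).
\]

\begin{algo}[Learning a mixture]\label{alg:mixture}\leavevmode
\begin{enumerate}
\item Compute $W$ by Lemma~\ref{lem:solve}, with $\alpha=1/(2m)$.
\item For each $a$, let $Y_a=\sum_bW_{ab}X_b\big/\sum_bW_{ab}$.
\item Call $a$ \emph{dense} if $\|Y_a-Y_b\|\le2r$ for more than $n/(8m)$
indices $b$. Form the graph on the dense indices that joins $a$ and $b$ when
$\|Y_a-Y_b\|\le6r$. Output one point $Y_a$ from each connected component $K$.
For a uniform mixture, its multiplicity is the integer nearest to $k|K|/n$.
\end{enumerate}
\end{algo}

\subsection{Proof of main theorem}

\paragraph{Deterministic conditions}
Let $S_i\subseteq[n]$ index the samples drawn from $\cD_i$. For $a\in S_i$
write
\[
  X_a=\nu_a+Z_a,\qquad\text{where }\nu_a=\mu_i .
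\]
Let $A_{ab}=1$ if $a$ and $b$ lie in the same $S_i$, and $A_{ab}=0$ otherwise.
We use three properties of the sample.
\begin{enumerate}
\item[(D1)] The vectors $Z_a$ satisfy \eqref{eq:M}.
\item[(D2)] $\sum_i\bigl||S_i|-\lambda_in\bigr|\le n/(8m)$. In particular,
$|S_i|\ge7n/(8m)$ for every $i$.
\item[(D3)] $\bigl\|\frac1n\sum_{b\in S_i}Z_b\bigr\|\le\tau$ for every $i$.
\end{enumerate}
Each fails with probability at most $\beta/3$. For (D1) this is
Lemma~\ref{lem:conc}: the $Z_a$ are independent samples from a mixture of
mean-zero $2t$-explicitly bounded distributions, which is again such a
distribution. For (D2) and (D3), apply Markov's inequality to
\[
  \E\Bigl(\sum_i\bigl||S_i|-\lambda_in\bigr|\Bigr)^2
  \le k\sum_i\operatorname{Var}|S_i|\le mn,
  \qquad
  \E\sum_i\Bigl\|\frac1n\sum_{b\in S_i}Z_b\Bigr\|^2
  =\frac{\E\|Z_1\|^2}n\le\frac{2d}n .
\]
We assume (D1)--(D3) for the rest of the section. By Lemma~\ref{lem:feasible},
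$A$ is feasible, so Step 1 returns a matrix $W$ satisfying (W1)--(W3).

\paragraph{Lemmas}
The first lemma says that a typical row of $W$ gives an accurate mean. The
second says that Step 3 discards the remaining rows.

\begin{lemma}\label{lem:denoise}
$\avg_a\|Y_a-\nu_a\|\le3m(\rho\Delta+\tau)$.
\end{lemma}

\begin{lemma}\label{lem:round}
Suppose $\|Y_a-\nu_a\|\le r$ for all but at most $n/(8m)$ indices $a$. Then
Step 3 returns a set $\{\hat\mu_1,\dots,\hat\mu_k\}$ with
$\|\hat\mu_i-\mu_i\|\le12kr$ for all $i$. For a uniform mixture the
multiplicities are correct.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
The bound in Lemma~\ref{lem:denoise} equals $r/(8m)$, so Markov's inequality
gives the hypothesis of Lemma~\ref{lem:round}. The error is therefore at most
\[
  12mr=288m^3(\rho\Delta+\tau)
  =\frac{288\,m^5(10\sqrt t)^t}{\Delta^{t-1}}
  +288\,m^3\sqrt{\frac{6d}{\beta n}} .
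\]
Since $n\ge d^t$, all three steps take time $\poly(n,t)$.
\end{proof}

\subsection{Identifiability}

We first show that $W$ is close to $A$.

\begin{lemma}\label{lem:cross}
We have $\avg_{a,b}W_{ab}\|\nu_a-\nu_b\|\le\rho\Delta$ and
$\avg_{a,b}|W_{ab}-A_{ab}|\le2\rho$.
\end{lemma}
\begin{proof}
Let $u$ be a unit vector, and write $\nu_a-\nu_b=(X_a-X_b)-Z_a+Z_b$.
Minkowski's inequality with weights $W_{ab}\le1$, together with (W2) and (D1),
gives
\[
  \bigl(\avg_{a,b}W_{ab}\iprod{\nu_a-\nu_b,u}^t\bigr)^{1/t}
  \le3\sigma+\sigma+\sigma .
\]
Take $t$-th powers and sum over the unit vectors
$u=(\mu_i-\mu_j)/\|\mu_i-\mu_j\|$ with $i\ne j$. Every nonzero $\nu_a-\nu_b$ is
parallel to one of them, and all terms are nonnegative, so
\[
  \avg_{a,b}W_{ab}\|\nu_a-\nu_b\|^t\le k^2(5\sigma)^t\le\rho\Delta^t .
\]
The distance $\|\nu_a-\nu_b\|$ is $0$ when $A_{ab}=1$ and at least $\Delta$
when $A_{ab}=0$. This gives the first claim, and also
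$\avg_{a,b}W_{ab}(1-A_{ab})\le\rho$. For the second claim, average the identity
\[
  |W_{ab}-A_{ab}|=2W_{ab}(1-A_{ab})+(A_{ab}-W_{ab}).
\]
The last term has nonpositive average by (W3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
For each $a$, the definition of $Y_a$ gives
\[
  (\avg_bW_{ab})\,(Y_a-\nu_a)
  =\avg_bW_{ab}(\nu_b-\nu_a)+\avg_b(W_{ab}-A_{ab})Z_b+\avg_bA_{ab}Z_b .
\]
Apply (W1) on the left, Fact~\ref{fact:holder} and (D1) to the middle term, and
(D3) to the last:
\[
  \frac{\|Y_a-\nu_a\|}{2m}\le\avg_bW_{ab}\|\nu_a-\nu_b\|
  +\sigma\bigl(\avg_b|W_{ab}-A_{ab}|\bigr)^{1-1/t}+\tau .
\]
Average over $a$. By Lemma~\ref{lem:cross} and the concavity of $x^{1-1/t}$,
the right side averages to at most $\rho\Delta+\sigma(2\rho)^{1-1/t}+\tau$.
Finally $\sigma\rho^{-1/t}\le\Delta/5$, so
$\sigma(2\rho)^{1-1/t}\le\frac25\rho\Delta$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
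Call $a$ \emph{good} if $\|Y_a-\nu_a\|\le r$. By (D2), each $S_i$ contains at
least $6n/(8m)$ good indices, so every good index is dense. Conversely, if $a$
is dense then $Y_a$ is within $2r$ of $Y_b$ for some good $b$, and hence within
$3r$ of some $\mu_i$. Thus the sets
\[
  N_i=\{a\text{ dense}:\|Y_a-\mu_i\|\le3r\}
\]
are $k$ nonempty cliques that cover the graph. Let $K_i$ be the component
containing $N_i$, and let $\hat\mu_i$ be the point output for $K_i$. Every
component is some $K_i$, so the output is $\{\hat\mu_1,\dots,\hat\mu_k\}$. A
shortest path meets each clique at most twice, so it has at most $2k-1$ edges.
Hence $\|\hat\mu_i-\mu_i\|\le6r(2k-1)+3r\le12kr$.

For the multiplicities, fix a component $K$ and let $I=\{i:K_i=K\}$. The sets
$K$ and $\bigcup_{i\in I}S_i$ contain the same good indices. For a uniform
mixture, (D2) then shows that $|K|$ is within $n/(4k)$ of $|I|n/k$. So $|I|$ is
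the integer nearest to $k|K|/n$.
\end{proof}

\section{Robust estimation: algorithm and analysis}\label{sec:robust}

A sample from $\cD$ is \emph{$\e$-corrupted} if an adversary has inspected $n$
independent draws from $\cD$, replaced at most $\e n$ of them, and reordered
the result.

\begin{theorem}\label{thm:robust}
Let $\cD$ be $2t$-explicitly bounded with mean $\mu$, let $0<\e\le1/8$, and let
$\beta\in(0,1)$. Given an $\e$-corrupted sample of size
$n\ge(d^t+2d/\e^2)/\beta$, Algorithm~\ref{alg:robust} runs in time
$\poly(n,t)$. With probability at least $1-\beta$ its output satisfies
$\|\hat\mu-\mu\|\le56\sqrt t\,\e^{1-1/t}$.
\end{theorem}

\subsection{Algorithm}

\begin{algo}[Estimating a mean robustly]\label{alg:robust}\leavevmode
\begin{enumerate}
\item Compute $W$ by Lemma~\ref{lem:solve}, with $\alpha=0$.
\item Let $T=\{a:\avg_bW_{ab}\ge1/2\}$, and output
$\hat\mu=\frac1{|T|}\sum_{a\in T}X_a$.
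\end{enumerate}
\end{algo}

\subsection{Deterministic conditions}

Write the original draws as $\mu+Z_a$, indexed so that $X_a=\mu+Z_a$ for all
$a$ in a set $G$ of size at least $(1-\e)n$. We assume the following two
conditions, which do not depend on the indexing.
\begin{enumerate}
\item[(E1)] The vectors $Z_a$ satisfy \eqref{eq:M}.
\item[(E2)] $\|\avg_aZ_a\|\le\e$.
\end{enumerate}
By Lemma~\ref{lem:conc} and the bound $\E\|\avg_aZ_a\|^2\le2d/n$, the
probability that either fails is at most $d^t/n+2d/(\e^2n)\le\beta$.

\subsection{Identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The indicator matrix of $G\times G$ is feasible by Lemma~\ref{lem:feasible}. So
(W3) gives $\avg_{a,b}(1-W_{ab})\le2\e$, and by Markov's inequality $T$ omits
at most $4\e n\le n/2$ indices.

Let $V_a=X_a-\mu$ for $a\in T$, and $V_a=0$ otherwise. Every $a\in T$ has
$\avg_bW_{ab}\mathbf 1_G(b)\ge\frac12-\e\ge\frac14$, and for $b\in G$ we have
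$X_a-\mu=(X_a-X_b)+Z_b$. So for every unit $u$, Minkowski's inequality with
(W2) and (E1) gives
\[
  \avg_a\iprod{V_a,u}^t
  \le4\avg_{a,b}W_{ab}\mathbf 1_G(b)\iprod{X_a-\mu,u}^t
  \le4(3\sigma+\sigma)^t\le(8\sigma)^t .
\]
Since $V_a=Z_a$ on $T\cap G$,
\[
  \frac{|T|}n(\hat\mu-\mu)
  =\avg_aZ_a-\frac1n\sum_{a\notin T\cap G}Z_a
  +\frac1n\sum_{a\in T\setminus G}V_a .
\]
The two sums have at most $5\e n$ and $\e n$ terms. By (E2) and
Fact~\ref{fact:holder}, the right side has norm at most
$\e+\sigma(5\e)^{1-1/t}+8\sigma\e^{1-1/t}\le14\sigma\e^{1-1/t}$. The theorem
follows because $|T|\ge n/2$ and $\sigma=2\sqrt t$.
\end{proof}

\section{Encoding the moment bound as a semidefinite program}\label{sec:sdp}

It remains to check the numerical details in Lemma~\ref{lem:solve}. We use the
usual guarantee of the ellipsoid method.

\begin{fact}[{\cite[Chapter 3]{GLS88}}]\label{fact:ellipsoid}
Consider maximizing a rational linear function subject to rational linear
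constraints and the requirement that a symmetric matrix $Q$ of variables be
positive semidefinite. Suppose the feasible set is nonempty and lies in the
ball of a given radius $R$ about the origin. In time polynomial in the input
length, $\log R$ and $\log(1/\zeta)$, one can find a point that violates each
linear constraint by at most $\zeta$, has $\lambda_{\min}(Q)\ge-\zeta$, and has
value at least the optimum minus $\zeta$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $v(u)$ be the vector of monomials of degree $t/2$. The moment constraint of
$\cP(\alpha)$ says that
\[
  (2\sigma)^t\|u\|^t-\avg_{a,b}W_{ab}\iprod{X_a-X_b,u}^t=v(u)^\top Q\,v(u)
\]
for some positive semidefinite $Q$. Comparing coefficients gives at most $d^t$
linear equations in $(W,Q)$.

The feasible set is bounded. Indeed, for $g\sim\mathcal N(0,\Id)$ the
top-degree Hermite components of the entries of $v(g)$ are orthogonal and have
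norm at least $1$. So all eigenvalues of $\E v(g)v(g)^\top$ are at least $1$,
and
$\operatorname{tr}Q\le\E v(g)^\top Qv(g)\le(2\sigma)^t\E\|g\|^t
\le(2\sigma)^t(dt)^{t/2}$.

Apply Fact~\ref{fact:ellipsoid}, and clip the entries of the resulting $W$ to
$[0,1]$. Now (W1) and (W3) hold up to $2\zeta$. Add $2n^2\zeta$ to every entry,
capping at $1$. Each row, and likewise the whole matrix, either becomes all
ones or gains at least $2\zeta$ in average. So (W1) and (W3) hold exactly.

No entry has moved by more than $3n^2\zeta$. For unit $u$, every monomial has
absolute value at most $1$ and $\|v(u)\|\le1$. The left side of (W2) is
therefore at most
\[
  (2\sigma)^t+\zeta\Bigl(1+d^t+3n^2\max_{a,b}\|X_a-X_b\|^t\Bigr).
\]
Choosing $\zeta$ to make the second term at most $1$ gives (W2).
\end{proof}

\appendix

\section{On the statement of the main theorem}\label{sec:statement}

Theorem 5.1 of \cite{HL18} asserts error $2^{Ct}m^Ct^{t/2}/\Delta^{t-1}$ from
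$n=\poly(d^t,k,\max_i1/\lambda_i)$ samples. We show that the qualifications in
Theorem~\ref{thm:mixture} are needed for any algorithm. The proofs above do not
depend on this appendix.

\paragraph{Sampling error}
With $n$ fixed, the printed bound tends to $0$ as $\Delta\to\infty$. But even
labeled samples cannot locate the mean of a unit Gaussian to within
$o(n^{-1/2})$. The proof in \cite{HL18} uses empirical means accurate to
$\Delta^{-t}$, so it implicitly lets $n$ grow with $\Delta$. In
Theorem~\ref{thm:mixture} the second term is below the first once
$n\ge d\Delta^{2t-2}/\beta$. Moreover, whenever the printed bound is at least
$1/\poly(d^t,m)$, we attain it with $\poly(d^t,m)$ samples.

\paragraph{The parameter $m$}
Hopkins and Li use $m$ interchangeably with $k$. Their full proof treats
$\lambda_i=1/m$, and their sketch for unequal weights treats the smallest
weight as a fixed constant. In general the bound must depend on that weight.
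Let $R$ be large, let $\lambda=R^{-10t}/4$, and consider the distribution on
$\R$ with mass $\lambda$ at each of $\pm R$ and the rest at $0$. Take the atom
at $R$ as one component and everything else as the other. With
$p=\lambda/(1-\lambda)$, the latter has mean $-pR$, and its central moments of
order $s\le10t$ are at most $2pR^s\le1$. So this is a $10t$-explicitly bounded
mixture with $k=2$, separation at least $R$, and means $\{-pR,R\}$. By symmetry
it is also such a mixture with means $\{pR,-R\}$. No output is within $R/3$ of
both. The numerator of the error bound must therefore be at least
$R^t/3=\Omega(\lambda^{-1/10})$.

\paragraph{Multiplicities}
With unequal weights and small separation, one can recover the set of means but
not how many lie near each point. The uniform distribution on $\{0,1,R,R+1\}$
is an explicitly bounded mixture with $k=3$, $m=4$ and $\Delta=1$ in two ways.
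One has means $(0,1,R+\frac12)$ and the other has means $(\frac12,R,R+1)$.
Every matching between these lists has error at least $R-1$, and $R$ is
arbitrary.

\end{document}
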